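# Asymptotic normality of Rao's score statistic for covariance structure: a necessary and sufficient condition in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang proved that Rao's score statistic for $H_0:\Sigma=\Sigma_0$ is asymptotically normal when the standardized data have i.i.d. entries with a finite fourth moment and $p/n$ converges. This paper determines exactly when a normal limit exists. For i.i.d. observations from an arbitrary population, in arbitrary dimension, the statistic is asymptotically normal after some deterministic centring and scaling if and only if its jackknife sum of squares, divided by suitable constants, tends to one in probability. No moment is assumed and $H_0$ need not hold. Whenever the normal limit exists, an explicit estimator of its scale is consistent. The proof extends Raikov's theorem to triangular arrays of U-statistics of any fixed order. For real data under $H_0$, with $p\ge2$ and a uniform integrability condition of order four, we also reduce the criterion to three explicit conditions on the population.

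## 1. Introduction

Covariance tests are often applied when the number $p$ of variables is comparable with the sample size $n$, or far larger. Their critical values usually come from a normal approximation, so it matters for which populations such an approximation exists. Let $x_1,\dots,x_n$ be i.i.d. $p$-dimensional vectors with unknown mean and covariance matrix $\Sigma$. For a given positive definite $\Sigma_0$, consider
$$H_0:\Sigma=\Sigma_0\qquad\text{against}\qquad H_1:\Sigma\ne\Sigma_0 .$$
Rao's score test is based on $T_n=\operatorname{tr}(S-I_p)^2$, where $S$ is the unbiased sample covariance matrix of the vectors $\Sigma_0^{-1/2}x_i$.

Jiang [15, Theorem 3.1] obtained a normal null limit for i.i.d. standardized entries with a finite fourth moment and $p/(n-1)\to q<\infty$. Related statistics were studied for Gaussian data in [1, 11, 18], for a factor model with eight moments in [4], and for $p/n\to\infty$ in [21]. Heiny and Kleemann [13] allowed any $p\to\infty$ for $\operatorname{tr}S^2$, with i.i.d. entries and a known mean. Hu et al. [14] treated elliptical populations. Yin and Zhou [26] allowed more general dependence, under proportional growth, bounds on all moments of quadratic forms and confinement of the spectrum. Xu, Zhang and Wu [25] and Han and Wu [12] obtained normal and non-normal approximations under moment conditions. All these results restrict the population in advance.

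This paper makes three contributions. First, we give a necessary and sufficient condition for asymptotic normality of $T_n$ that assumes only i.i.d. sampling. It rests on a criterion for U-statistics which, to our knowledge, is new. Second, we show that one variance estimator is consistent in every case in which a normal limit exists. Finally, for real data under $H_0$, with $p\ge2$ and condition (U) below, we express the criterion through the population and give explicit norming constants. The real case of Jiang's theorem follows, for every growth rate $p\to\infty$.

Section 2 writes $T_n$ as a U-statistic and states the general criterion. Section 3 contains the results for $T_n$, Section 4 gives examples and Section 5 concludes. The longer proofs are in the Appendix.

## 2. Preliminary

Limits are taken as $n\to\infty$. The dimension and the population may depend on $n$ in any way. We write $\operatorname{med}$ for a median and $(m)_k=m(m-1)\cdots(m-k+1)$. The relation $a_n\asymp b_n$ means that $a_n/b_n$ is bounded away from $0$ and $\infty$.

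### 2.1. Rao's score statistic

Put
$$D_{ij}=\tfrac12\Sigma_0^{-1/2}(x_i-x_j)(x_i-x_j)'\Sigma_0^{-1/2}-I_p ,$$
using the conjugate transpose for complex data. Then $S-I_p$ is the average of the $D_{ij}$, $i<j$. Let $A_c$ be the average of $\operatorname{tr}(D_{ij}D_{kl})$ over pairs $\{i,j\},\{k,l\}$ with exactly $c$ common indices. Then
$$T_n=\sum_{c=0}^2\pi_cA_c,\qquad \pi_c=\binom2c\binom{n-2}{2-c}\Big/\binom n2 .\tag{1}$$
Thus $T_n$ is a U-statistic of order four. Its kernel is $\sum_c\pi_cA_c$, with the $A_c$ computed from four observations and the weights $\pi_c$ unchanged.

### 2.2. CLT for U-statistics without moment conditions

Fix $d\ge1$. For each $n$, let $X_1,X_2,\dots$ be i.i.d., and let $h$ be a real, measurable, symmetric function of $d$ arguments. The sample space, the law and $h$ may all depend on $n$.

Let $U_m$ be the average of $h(X_I)$ over the $d$-subsets $I$ of $\{1,\dots,m\}$, and let $U_{m,-i}$ be the average over those not containing $i$. The jackknife sum of squares [7] is
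$$J_m=\sum_{i=1}^m\Delta_{m,i}^2,\qquad \Delta_{m,i}=U_{m,-i}-U_m .$$
Let $\zeta_{c,m}$ be the average of $h(X_I)h(X_{I'})$ over $d$-subsets of $\{1,\dots,m\}$ with $|I\cap I'|=c$, and put
$$\hat v_n=U_n^2-\zeta_{0,n}.$$
When $Eh^2<\infty$, this is the usual unbiased estimator of $\operatorname{Var}U_n$; see [23].

**Lemma 2.1.** *The following are equivalent.*

1. *$(U_n-a_n)/b_n\Rightarrow N(0,1)$ for some constants $a_n$ and $b_n>0$.*
2. *$J_{n+1}/c_n\to1$ in probability for some constants $c_n>0$.*
3. *$\operatorname{med}J_{n+1}>0$ for large $n$, and $P(J_{n+1}>K\operatorname{med}J_{n+1})\to0$ for some constant $K$.*

*In that case $\hat v_n/b_n^2\to1$ in probability, and the limit points of $c_n/b_n^2$ lie in $[1,d]$.*

*Moreover, if $0<\operatorname{Var}U_n<\infty$, then $(U_n-EU_n)/\sqrt{\operatorname{Var}U_n}\Rightarrow N(0,1)$ if and only if $J_{n+1}/EJ_{n+1}\to1$ in probability.*

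The proof is in Appendix A.1. For $d=1$, the equivalence of 1 and 2 is a form of Raikov's theorem [9]. Nualart and Ortiz-Latorre [20] proved an analogue within a fixed Wiener chaos. For U-statistics with varying kernels, sufficient conditions under moment assumptions are given in [16, 24]. The reverse martingale argument in our proof is classical; see [24]. Our moment-free comparison of U-statistics adapts ideas from decoupling [5, 8].

## 3. The Limit Theorems

Take one further independent observation $x_{n+1}$, which serves only to state the condition. Let $T_{(i)}$ be the statistic $T_n$ computed from $x_1,\dots,x_{n+1}$ with $x_i$ deleted. With $T_{(\cdot)}$ the average of these values, set
$$J=\sum_{i=1}^{n+1}(T_{(i)}-T_{(\cdot)})^2 .$$
Let $\hat v_n$ be the estimator of Section 2.2 for the kernel of (1). It depends only on $x_1,\dots,x_n$ and $\Sigma_0$.

**Theorem 3.1.** *For each $n$, let the observations be i.i.d. from an arbitrary law on $\mathbb R^p$ or $\mathbb C^p$, with $p=p_n\ge1$ arbitrary. There exist constants $a_n$ and $b_n>0$ such that $(T_n-a_n)/b_n\Rightarrow N(0,1)$ if and only if*
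$$J/c_n\to1\quad\text{in probability for some constants }c_n>0.\tag{2}$$
*In that case $\hat v_n/b_n^2\to1$ in probability, the limit points of $c_n/b_n^2$ lie in $[1,4]$, and*
$$\frac{T_n-\operatorname{med}T_n}{\sqrt{\hat v_n}}\Rightarrow N(0,1).$$
*If $0<\operatorname{Var}T_n<\infty$, then $(T_n-ET_n)/\sqrt{\operatorname{Var}T_n}\Rightarrow N(0,1)$ if and only if (2) holds with $c_n=EJ$.*

*Proof.* By (1), $T_n=U_n$ with $d=4$, and $T_{(i)}=U_{n+1,-i}$. The average of these values is $U_{n+1}$, so $J=J_{n+1}$ and Lemma 2.1 applies. Convergence to $N(0,1)$ implies $\operatorname{med}T_n-a_n=o(b_n)$, and Slutsky's lemma gives the studentized limit. ∎

The same proof applies to $\operatorname{tr}f(S)$ for any polynomial $f$ of fixed degree, with $2\deg f$ in place of $4$. It also applies to $A_0$, which is the identity statistic of [4] up to scale and has mean zero under $H_0$. Hence, under $H_0$, $A_0/\sqrt{\hat v_n(A_0)}$ gives a test of correct asymptotic level whenever $A_0/\sqrt{\operatorname{Var}A_0}\Rightarrow N(0,1)$.

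We now make (2) explicit for real data under $H_0$. Put
$$\xi_i=\Sigma_0^{-1/2}(x_i-Ex_i),\qquad g_{ij}=\xi_i'\xi_j,\qquad r_i=g_{ii},$$
and assume
$$\text{the variables }g_{12}^4/p^2\text{ are uniformly integrable in }n.\tag{U}$$
No independence between coordinates is required. Let $\nu=\operatorname{Var}r_1$, $\rho=\operatorname{med}r_1$ and $w_i=r_i^2-\rho^2$. Define
$$\Lambda_n=\max\{\operatorname{Var}(\xi_1'A\xi_1):A=A',\ \operatorname{tr}A^2=1\},$$
$$s_n^2=2n^2(Eg_{12}^4-p^2-2\nu)-8np\,Eg_{12}^3+8p^3 .$$

**Theorem 3.2.** *Let the data be real, let $p=p_n\ge2$ be arbitrary, and assume $H_0$ and (U). Given $b_n>0$, there exist $a_n$ with $(n^2T_n-a_n)/b_n\Rightarrow N(0,1)$ if and only if*
$$n\Lambda_n/b_n\to0,\tag{C1}$$
$$nP(|w_1|>\varepsilon b_n)\to0\quad\text{for every }\varepsilon>0,\tag{C2}$$
$$\{s_n^2+n\operatorname{Var}(w_1\mathbf 1_{|w_1|\le b_n})\}/b_n^2\to1.\tag{C3}$$
*One may then take $a_n=n^2\rho^2/(n-1)-np+nE(w_1\mathbf 1_{|w_1|\le b_n})$.*

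The proof is in Appendix A.2. Condition (C1) excludes a dominant quadratic form and corresponds to the eigenvalue condition in [25]. Condition (C2) excludes a dominant observation.

**Corollary 3.1.** *In the setting of Theorem 3.2, suppose that $\Lambda_n=o(p)$ and that one of the following holds:*

- *(i) $\nu=O(p)$ and $(r_1-p)^2/\nu$ is uniformly integrable, with $0/0=0$;*
- *(ii) $E(r_1-p)^4=O(\nu^2)$.*

*Then, with $\upsilon_n=(s_n^2+4np^2\nu)/n^4$,*
$$\upsilon_n^{-1/2}\Big[T_n-\frac{p(p+1)}{n-1}-\frac{\nu-2p}{n}\Big]\Rightarrow N(0,1).\tag{3}$$

This is proved in Appendix A.3.

**Corollary 3.2.** *Let the data be real, assume $H_0$, and let $p\to\infty$ at any rate. Then (3) holds if the population is log-concave. It also holds if the entries of $\xi_1$ are i.i.d. from a fixed law with fourth moment $\beta+3<\infty$. In the latter case, with $q_n=p/(n-1)$,*
$$\frac{T_n-pq_n-q_n-\beta p/n}{\sqrt{4q_n^2+4(\beta+2)q_n^3+8q_n^3/n}}\Rightarrow N(0,1).\tag{4}$$

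*Proof.* Under log-concave laws, the $L^2$ and $L^8$ norms of quadratic polynomials are equivalent with absolute constants [3]. This gives (U) and (ii). An isotropic log-concave law has Poincaré constant $O(\log p)$ [17], so $\Lambda_n=O(\log p)$.

For i.i.d. entries, $\operatorname{Var}(\xi_1'A\xi_1)=2\operatorname{tr}A^2+\beta\sum_aA_{aa}^2$. Hence $\Lambda_n=O(1)$ and $\nu=(\beta+2)p$. Also $Eg_{12}^4=3p^2+O(p)$ and $Eg_{12}^3=O(p)$. The classical CLT and these moment formulas give (U) and (i). Substitution in (3) gives (4). ∎

When $q_n\to q\in(0,\infty)$, (4) is the real case of [15, Theorem 3.1], without its restriction $q_n\ne1$. The term $8q_n^3/n$ comes from estimating the mean, and it dominates when $\beta=-2$ and $p\gg n^2$.

## 4. Examples

The following examples are analytical; no simulation is used.

**Multivariate $t$ populations.** Let $\xi_1=\tau z$, where $z\sim N(0,I_p)$ is independent of $\tau^2=(f-2)/\chi_f^2$, with $f>4$ fixed and $p\ge2$. Then (U) holds and $\nu\asymp p^2$. Step 1 of Appendix A.2 gives $s_n\asymp np+p^{3/2}$ and $\Lambda_n=O(p)$. Since $\Lambda_n\ge\nu/p$, we have $\Lambda_n\asymp p$.

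If $f>8$, then $w_1^2/p^4$ is uniformly integrable and $\operatorname{Var}w_1\asymp p^4$. Conditions (C2) and (C3) amount to $b_n^2\sim s_n^2+n\operatorname{Var}w_1$, so $b_n\asymp np+\sqrt n\,p^2$. By (C1), $T_n$ is asymptotically normal if and only if $p/\sqrt n\to\infty$.

If $4<f<8$, then $P(r_1^2>xp^2)\asymp x^{-f/4}$ uniformly in $p$ and $x\ge1$. Condition (C2) forces $n(p^2/b_n)^{f/4}\to0$, which makes the truncated variance in (C3) negligible. Hence $b_n\asymp np$, contradicting (C1). So $T_n$ is not asymptotically normal for any growth of $p$.

**Tensor populations.** Let $\xi_1=u\otimes v$, where $u$ and $v$ are independent and uniform on $\{\pm1\}^{\sqrt p}$. Let $q_n\to q\in(0,\infty)$. Here (U) holds, $\nu=Eg_{12}^3=0$, $Eg_{12}^4\sim9p^2$ and $\Lambda_n=2\sqrt p$. Thus (3) holds with $\upsilon_n\to16q^2$.

The coordinates have $\beta=-2$, so the formula for independent entries gives the correct mean but the variance $4q^2$. The resulting one-sided 5% test has limiting size about 20.5%. The estimator $\hat v_n$ remains consistent.

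## 5. Conclusion

For i.i.d. observations, asymptotic normality of Rao's score statistic is equivalent to a weak law of large numbers for its jackknife, whatever the population and the dimension. The scale of the limit can then always be estimated. In this generality the centring is a median that depends on the population. We obtain an explicit centring for $T_n$ only for real data under $H_0$ and (U), with $p\ge2$.

## Appendix A. Derivations and Proofs

### A.1. Proof of Lemma 2.1

Every step below remains valid along subsequences, and with $n$ replaced by any sample size tending to infinity.

A symmetric statistic that is a sum of functions of at most $d'$ observations is a U-statistic of order $d'$, as one sees by averaging over permutations. In particular, $J_m$ is a U-statistic of order $2d$.

Let $\mathcal F_N$ be the σ-field of events invariant under permutations of $X_1,\dots,X_N$. Then $E(\cdot\mid\mathcal F_N)$ is a finite average and requires no integrability. It maps a U-statistic of $m\le N$ observations to the one with the same kernel and $N$ observations. Put $W_{m,N}=\operatorname{Var}(U_m\mid\mathcal F_N)$.

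We use two known facts about sampling without replacement.

**(F1)** Let $\eta$ be the indicator vector of a uniform $j$-subset of an $N$-set, where $\delta\le j/N\le1-\delta$. Every polynomial $f$ of degree at most $d$ satisfies $\|f(\eta)\|_4\le C(d,\delta)\|f(\eta)\|_2$.

This is the standard hypercontractive consequence [6] of the logarithmic Sobolev inequality for the Bernoulli–Laplace model [19]. By Minkowski's inequality it extends to two independent subsets. By Hölder's inequality it gives $\|f\|_2\le C\|f\|_1$.

**(F2)** For $N\ge2d$ and $d\le m\le N$, the finite population Hoeffding decomposition [2] gives
$$W_{m,N}=\sum_{k=1}^d\frac{(N-m)_k}{(m)_k}\,\theta_{k,N},$$
where the $\theta_{k,N}\ge0$ do not depend on $m$.

Thus $W_{m,N}$ decreases in $m$. Passing from $m-1$ to $m$ multiplies its $k$th term by $(1-\frac km)(1-\frac k{N-m+1})$. Since $E(J_m\mid\mathcal F_N)=m(W_{m-1,N}-W_{m,N})$, we get, for $d<m\le N-d$,
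$$W_{m-1,N}\le E(J_m\mid\mathcal F_N)\le\frac{d(N+1)}{N-m+1}\,W_{m-1,N}.\tag{5}$$

**Step 1: moments of limit laws.** For a sequence of random variables and $\alpha\ge1$, define
$$\mathcal N_\alpha(Y_n)=\lim_{M\to\infty}\limsup_{n\to\infty}\big\||Y_n|\wedge M\big\|_\alpha .$$
This is a seminorm, possibly infinite. It equals $\|Y\|_\alpha$ if $Y_n\Rightarrow Y$. Its finiteness implies tightness, and it vanishes exactly when $Y_n\to0$ in probability.

Also, $\sup_\alpha\mathcal N_\alpha(Y_n)\le K$ if and only if $P(|Y_n|>K+\varepsilon)\to0$ for all $\varepsilon>0$. If this holds for some $K$, we call $Y_n$ *asymptotically bounded*. This is stronger than tightness.

Suppose that, given $\mathcal G_n$, the variable $Y_n$ is a polynomial of the kind covered by (F1), with $d$ and $\delta$ fixed. We claim that
$$\mathcal N_\alpha\big(E(Y_n\mid\mathcal G_n)\big)\le\mathcal N_\alpha(Y_n).\tag{6}$$
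We may assume that $Y_n$ is tight. By (F1) and the conditional Paley–Zygmund inequality, $V_n=E(Y_n^2\mid\mathcal G_n)$ is then tight. From $|y|\le|y|\wedge R+y^2/R$ we obtain
$$\big\||E(Y_n\mid\mathcal G_n)|\wedge M\big\|_\alpha\le\big\||Y_n|\wedge R\big\|_\alpha+\big\|(V_n/R)\wedge M\big\|_\alpha .$$
Letting $n$, then $R$, then $M$ tend to infinity proves (6).

**Step 2: comparison of sample sizes.** Let $A,B$ be disjoint index sets with $|A|\asymp|B|\asymp n$. Let $U^{[a]}$ be the average of $h$ over sets with $a$ indices in $A$ and $d-a$ in $B$. We claim that, for $0\le a\le d$ and $m\asymp n$,
$$\mathcal N_\alpha(U^{[a]})\le C\mathcal N_\alpha(U_n),\qquad \mathcal N_\alpha(U_m)\le C\mathcal N_\alpha(U_n),\tag{7}$$
where $C$ depends neither on $\alpha$ nor on the kernels.

First let $|B|\ge n$. Choose $j=\lfloor tn\rfloor$ indices at random from $A$ and $n-j$ from $B$, where $t>0$ is small and fixed. The U-statistic of the chosen observations has the law of $U_n$. Given the data, it is a polynomial covered by (F1), with mean
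$$\sum_{a=0}^d\binom ja\binom{n-j}{d-a}\binom nd^{-1}U^{[a]} .$$
By (6), this mean has seminorm at most $\mathcal N_\alpha(U_n)$.

Its coefficients converge to the Bernstein polynomials $\binom dat^a(1-t)^{d-a}$. For $d+1$ distinct values of $t$, the limiting coefficient matrix is invertible. So each $U^{[a]}$ is a combination of $d+1$ such means with bounded coefficients. This proves the first inequality when $|B|\ge n$, and $a=d$ gives the second. For general $B$, repeat the argument with $\min(n,|B|)$ in place of $n$ and use the second inequality.

**Step 3: Gaussian tails bound the jackknife.** Suppose that $\mathcal N_\alpha(U_n)\le K\sqrt\alpha$ for all large $\alpha$, where $K>0$. We claim that for $m\asymp n$
$$P(J_m>CK^2)\to0,\tag{8}$$
with $C$ independent of $K$.

We need a fact about i.i.d. variables $y_1,\dots,y_\ell$. Given $\lambda,R,\varepsilon>0$, there are $M$ and $\ell_0$ such that, for all $\ell\ge\ell_0$ and every law of $y_1$,
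$$E\exp\Big\{\lambda\Big(\Big|\sum y_i\Big|\wedge M\Big)^2\Big\}\le R\quad\Longrightarrow\quad P\Big(\sum y_i^2>1/\lambda\Big)\le\varepsilon.\tag{9}$$
Otherwise there are counterexamples with $M,\ell\to\infty$. Their sums are tight, and along a subsequence they converge to an infinitely divisible $Y$ with $Ee^{\lambda Y^2}\le R$. An infinitely divisible law with such a moment has zero Lévy measure [22, Theorem 26.1]. So $Y$ is normal or constant, with $\operatorname{Var}Y<1/(2\lambda)$. The classical normal convergence criterion [9] then gives $\sum y_i^2\to\operatorname{Var}Y$ in probability, a contradiction.

Split $\{1,\dots,m\}$ into $A$ and $B$ with $|A|=\ell=\lfloor m/2\rfloor$. For $i\in A$, let $\ell y_i$ be the average of $h(X_i,X_I)$ over the $(d-1)$-subsets $I$ of $B$. Given $X_B$, the $y_i$ are i.i.d., and $\sum y_i=U^{[1]}$.

Take $\lambda=1/(6C^2K^2)$ with $C$ from (7). Expanding the exponential gives
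$$\sup_M\limsup_nE\exp\{\lambda(|U^{[1]}|\wedge M)^2\}<\infty .$$
By Markov's inequality, the hypothesis of (9), taken conditionally on $X_B$, fails with limiting probability $O(1/R)$, uniformly in $M$. As $R$ and $\varepsilon$ are arbitrary, $V=\sum_{i\in A}y_i^2$ satisfies $P(V>1/\lambda)\to0$.

Now choose the split uniformly at random, which leaves the law of $V$ unchanged. Given the data $X$, $V$ is a polynomial of degree at most $2d$ in the indicator of $A$. By (6), $P\{E(V\mid X)>2/\lambda\}\to0$.

Let $u_i$ be the average of $h$ over the $d$-subsets of $\{1,\dots,m\}$ containing $i$. The $u_i$ have average $U_m$, and $E(y_i\mid X,\,i\in A)=u_i/\ell$. By Jensen's inequality,
$$E(V\mid X)\ge\frac1{m\ell}\sum_iu_i^2\ge\frac1{m^2}\sum_i(u_i-U_m)^2 .$$
Since $\Delta_{m,i}=\frac d{m-d}(U_m-u_i)$, (8) follows.

**Step 4: bounded limits are constant.** For U-statistics of any fixed order, we claim that
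$$U_n\text{ asymptotically bounded}\quad\Longrightarrow\quad U_n-\operatorname{med}U_n\to0\text{ in probability}.\tag{10}$$
Step 3 applies with every $K>0$, so $J_{n+1}\to0$ in probability. Applying (7) to the kernel of $J_{n+1}$ gives $E(J_{n+1}\mid\mathcal F_{2n})\to0$, and (5) gives $W_{n,2n}\to0$.

By the conditional Chebyshev inequality, $U_n-U_{2n}\to0$ in probability. The same holds for the independent copy $U_n'$ computed from $X_{n+1},\dots,X_{2n}$. Now use the symmetrization inequality
$$P(|U_n-\operatorname{med}U_n|>\varepsilon)\le2P(|U_n-U_n'|>\varepsilon).$$

**Step 5: a bounded jackknife gives normality.** Suppose that $J_{n+1}$ is asymptotically bounded. We show that every subsequence has a further one along which
$$U_n-\operatorname{med}U_n\Rightarrow N(0,\sigma^2),\qquad \hat v_n\to\sigma^2,\qquad J_{n+1}\to c,\qquad \max_i|\Delta_{n+1,i}|\to0.\tag{11}$$
The last three limits are in probability, and the constants satisfy $0\le\sigma^2\le c\le d\sigma^2$.

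*The variance components.* For $1\le k\le d$, put
$$e_{k,m}=\binom dk^2\binom nk^{-1}\sum_{j=0}^k(-1)^{k-j}\binom kj\zeta_{j,m}.$$
These are U-statistics of order $2d$ whose kernels do not depend on $m$.

Two independent uniform $d$-subsets $I,I'$ of an $m$-set satisfy $E\binom{|I\cap I'|}k=\binom dk^2/\binom mk$. Binomial inversion therefore gives
$$U_m^2=\zeta_{0,m}+\sum_{k=1}^d\frac{(n)_k}{(m)_k}e_{k,m}.$$
Consequently $\hat v_n=\sum_ke_{k,n}$. Using $W_{m,N}=E(U_m^2\mid\mathcal F_N)-U_N^2$ and $J_m=mW_{m-1,m}$, we also get
$$W_{m,N}=\sum_k\Big\{\frac{(n)_k}{(m)_k}-\frac{(n)_k}{(N)_k}\Big\}e_{k,N},\qquad J_m=\sum_k\frac{km}{m-k}\frac{(n)_k}{(m)_k}e_{k,m}.\tag{12}$$

Take $N=(d+1)n$. By (7), $E(J_{n+1}\mid\mathcal F_N)$ is asymptotically bounded. By (5) and monotonicity, so are $W_{jn,N}$ for $j=1,\dots,d$. Their coefficient matrix in (12) tends to $(j^{-k}-(d+1)^{-k})_{j,k}$. This matrix is invertible, because a polynomial of degree at most $d$ taking one value at $d+1$ points is constant.

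Hence each $e_{k,N}$ is asymptotically bounded. By (10), along a subsequence $e_{k,N}\to\gamma_k$ in probability, for constants $\gamma_k$. Applying (7) to the kernel minus $\gamma_k$ gives $e_{k,m}\to\gamma_k$ for every sequence $m\asymp n$.

Put
$$\sigma^2=\sum_k\gamma_k,\qquad c=\sum_kk\gamma_k,\qquad \sigma_L^2=\sum_k(1-L^{-k})\gamma_k .$$
Then $\hat v_n\to\sigma^2$ and, for $m\asymp n$,
$$J_m=\sum_kk(n/m)^k\gamma_k+o_P(1).\tag{13}$$
For each integer $L\ge2$, we also have $W_{n,Ln}\to\sigma_L^2$ and $E(J_{n+1}\mid\mathcal F_{Ln})\to c$. By (5), $0\le\sigma_L^2\le c\le\frac{dL}{L-1}\sigma_L^2$. Letting $L\to\infty$ gives $0\le\sigma^2\le c\le d\sigma^2$.

*The largest difference.* Attach independent random signs $\epsilon_i$ to the observations, and let $G=\sum_i\epsilon_i\Delta_{m,i}^2$ with $m\asymp n$. This is a U-statistic of order $2d+1$ in the pairs $(X_i,\epsilon_i)$. Its law is symmetric and $|G|\le J_m$. By (13) and (10), $G\to0$ in probability.

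Reversing the sign of the largest term shows that $P(|G|\ge\max_i\Delta_{m,i}^2\mid X)\ge\frac12$. Hence
$$\max_i|\Delta_{m,i}|\to0\quad\text{in probability}.\tag{14}$$
Since the sequence $m$ was arbitrary, (13) and (14) hold in probability uniformly over $n<m\le Ln$.

*The martingale.* Fix $L$. The event $\mathcal E=\{W_{n,2Ln}\le c+1\}$ belongs to $\mathcal F_{2Ln}$ and has probability tending to one. On $\mathcal E$, (5) bounds $E(J_m\mid\mathcal F_{2Ln})$ by $2d(c+1)$ for $n<m\le Ln$. Given $\mathcal F_{2Ln}$, the nonnegative variable $J_m$ is covered by (F1). So $E(\mathbf 1_{\mathcal E}J_m^2)$ is bounded uniformly in $n$ and these $m$.

The variables $\mathbf 1_{\mathcal E}(U_{m-1}-U_m)$, for $m=Ln,Ln-1,\dots,n+1$, are thus square integrable martingale differences. Their conditional variances given $\mathcal F_m$ are $\mathbf 1_{\mathcal E}J_m/m$. By (13) and the $L^2$ bound, the sum of these variances converges in $L^1$ to
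$$\int_1^L\sum_kk\gamma_kt^{-k-1}\,dt=\sigma_L^2 .$$
The Lindeberg sum is at most
$$\sum_{n<m\le Ln}m^{-1}E\big(\mathbf 1_{\mathcal E}J_m\mathbf 1\{\max_i|\Delta_{m,i}|>\varepsilon\}\big),$$
which tends to zero by (14) and the Cauchy–Schwarz inequality. The martingale CLT with a constant limiting variance [10, Corollary 3.1] gives $U_n-U_{Ln}\Rightarrow N(0,\sigma_L^2)$.

By (12), $W_{Ln,2Ln}$ converges to a constant of size $O(1/L)$. The Chebyshev and symmetrization argument of Step 4 yields
$$\limsup_nP(|U_{Ln}-\operatorname{med}U_{Ln}|>\varepsilon)\le C/(L\varepsilon^2).$$
Letting $L$ increase slowly enough with $n$, we get $U_n-a_n\Rightarrow N(0,\sigma^2)$ for some constants $a_n$. These may be replaced by medians, so (11) holds.

**Step 6: completion.** Assume statement 1, and normalize the kernel so that $a_n=0$ and $b_n=1$. Steps 3 and 5 apply, and necessarily $\sigma^2=1$ in (11). This gives statement 2 with $c_n=\operatorname{med}J_{n+1}$, and also the assertions about $\hat v_n$ and $c_n/b_n^2$.

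Statement 2 clearly implies 3. Under 3, normalize so that $\operatorname{med}J_{n+1}=1$. Then (11) holds with $c=1$, so $\sigma^2\ge1/d$. Statement 1 follows with $a_n=\operatorname{med}U_n$ and $b_n^2=\operatorname{med}\hat v_n$.

For the last assertion, suppose first that $EJ_{n+1}=1$ and $J_{n+1}\to1$ in probability, and hence in $L^1$. By (5), $W_{n,Ln}$ is uniformly integrable. Along a subsequence as in (11),
$$\operatorname{Var}U_n-\operatorname{Var}U_{Ln}=EW_{n,Ln}\to\sigma_L^2 .$$
Since $U_{Ln}$ is a conditional expectation of the average of $L$ independent copies of $U_n$, we have $\operatorname{Var}U_{Ln}\le\operatorname{Var}U_n/L$. Hence $\operatorname{Var}U_n\to\sigma^2>0$. Boundedness of the variance allows the median in (11) to be replaced by the mean.

Conversely, let $U_n\Rightarrow N(0,1)$ with $EU_n=0$ and $EU_n^2=1$. Then $U_n^2$ is uniformly integrable. By (5), so is $E(J_{n+1}\mid\mathcal F_{2n})$, which tends to $c$ along a subsequence as in (11). Thus $EJ_{n+1}\to c\ge1$ along it, and $J_{n+1}/EJ_{n+1}\to1$. ∎

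### A.2. Proof of Theorem 3.2

Write $\sum^*$ for a sum over ordered tuples of distinct indices, and put $\delta_i=r_i-p$.

**Step 1: the kernel.** Define
$$H^0_{ij}=\operatorname{tr}\{(\xi_i\xi_i'-I)(\xi_j\xi_j'-I)\}=g_{ij}^2-r_i-r_j+p,\qquad H_{ij}=H^0_{ij}-\frac{2p}ng_{ij}.$$
Both kernels are degenerate, and direct expansion gives $s_n^2=2n^2EH_{12}^2$. Since $r_1=E(g_{12}^2\mid\xi_1)$, condition (U) makes $r_1^2/p^2$ and $(H^0_{12})^2/p^2$ uniformly integrable.

The integral operator with kernel $H$ has rank at most $p(p+3)/2\le5p^2/4$. Its trace is $EH_{11}=Er_1^2-p-2p^2/n$, which is at least $p^2/4$ for $n\ge8$. Applying the Cauchy–Schwarz inequality to its eigenvalues gives $EH_{12}^2\ge p^2/20$. Together with $\|H^0_{12}\|_2=O(p)$ and $\|g_{12}\|_2=\sqrt p$, this shows that
$$s_n\asymp np+p^{3/2},\qquad (nH_{12}/s_n)^2\text{ is uniformly integrable}.\tag{15}$$

The operator with kernel $H^0$ has the same nonzero eigenvalues as the covariance operator of $\xi_1\xi_1'$. Its norm is therefore $\Lambda_n$, and $\Lambda_n\le\|H^0_{12}\|_2=O(p)$. The kernel $g$ defines an orthogonal projection. So the operator norm of $H$ differs from $\Lambda_n$ by at most $2p/n$.

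**Step 2: reduction to order two.** With $M_n^2=s_n^2+\sum w_i^2$, we claim that
$$n^2T_n=\frac{n^2\rho^2}{n-1}-np+\sum w_i+{\sum}^*H_{ij}+o_P(M_n).\tag{16}$$
Put $N=n-1$ and
$$G={\sum}^*g_{ij},\qquad F_2={\sum}^*\delta_ig_{ij},\qquad F_3={\sum}^*\delta_ig_{jk},$$
$$P_3={\sum}^*(g_{ik}g_{kj}-g_{ij}),\qquad P_4={\sum}^*g_{ij}g_{kl}.$$
Squaring $S-I=n^{-1}\sum(\xi_i\xi_i'-I)-(nN)^{-1}\sum^*\xi_i\xi_j'$ and taking the trace gives
$$\begin{aligned}n^2T_n={}&\sum(r_i^2-2r_i+p)+{\sum}^*H^0_{ij}-\frac2N\{P_3+2F_2+2(p-1)G\}\\&+\frac1{N^2}\Big\{P_4+2F_3+2P_3+2(p+1)(n-2)G+{\sum}^*(r_ir_j+g_{ij}^2)\Big\}.\end{aligned}$$

The sums $G,P_3,P_4,F_3$ are completely degenerate. Their $L^2$ norms are respectively $O(n\sqrt p)$, $O(n^{3/2}p)$, $O(n^2p)$ and $O(n^{3/2}p^{3/2})$. By (15), the terms containing $P_3,P_4,F_3$ are $o_P(s_n)$. The total coefficient of $G$ is $-2p/n+O(p/n^2+1/n)$, so the $G$ terms change $H^0$ into $H$ up to $o_P(s_n)$.

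Next, $\sum(p-2r_i)=-np+O_P(\sqrt n\,p)$ and $N^{-2}\sum^*g_{ij}^2=O_P(p)$. As $r_ir_j$ lies between $r_i^2$ and $r_j^2$,
$$\Big|N^{-2}{\sum}^*r_ir_j-\frac{n\rho^2}N\Big|\le\frac2N\sum|w_i|\le\frac{2\sqrt n}NM_n .$$

It remains to treat $F_2$. Let $Q^2=\sum(r_i-\rho)^2$. Since $\rho\le2p$, we have $Q=O_P(\sqrt n\,p)$. We also have $Q=O_P(M_n/p)$. If $\rho\ge p/2$, this follows from $|w_i|\ge p|r_i-\rho|/2$. If $\rho<p/2$, it follows because $M_n\ge\sqrt n(\bar r^2-\rho^2)\ge\sqrt n\,p^2/2$ with probability tending to one.

Write $\delta_i=(r_i-\rho)+(\rho-p)$. We have $E\sum_i(\sum_{j\ne i}g_{ij})^2\le n^2p$ and $|\rho-p|\le|\bar r-p|+Q/\sqrt n$. The Cauchy–Schwarz inequality and the bound on $G$ give
$$F_2/N=O_P(\sqrt p\,Q+p^{3/2}/\sqrt n).$$
Multiplying the two bounds on $Q$ gives $pQ^2=O_P(\sqrt n\,pM_n)=O_P(M_n^2/\sqrt n)$. This proves (16).

**Step 3: the jackknife of the main term.** Let $B_n>0$ satisfy $s_n=O(B_n)$. Put $\kappa=nH/B_n$, with operator eigenvalues $\lambda_j$. By Step 1, $\kappa_{12}^2$ is uniformly integrable and $\max|\lambda_j|=n\Lambda_n/B_n+o(1)$.

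For $\phi_i=\phi(\xi_i)$, consider the U-statistic
$$L_n=\sum\phi_i+n^{-1}{\sum}^*\kappa_{ij}.$$
In computing its jackknife, indices run up to $n+1$ and bars denote averages. With $\kappa_i=n^{-1}\sum_{j\ne i}\kappa_{ij}$,
$$-\Delta_{n+1,i}=\phi_i-\bar\phi+2(\kappa_i-\bar\kappa),\qquad\|\bar\kappa\|_2=O(1/n).\tag{17}$$

Let $\kappa^{(2)}$ be the kernel of the square of the operator, and put $Z_n=(n-1)n^{-2}\sum^*\kappa^{(2)}_{jl}$. Then $EZ_n=0$ and $EZ_n^2\sim2\sum\lambda_j^4$. We claim that
$$\max|\kappa_i|=o_P(1),\qquad\sum\kappa_i^2=E\kappa_{12}^2+Z_n+o_P(1),\qquad Z_n^2\text{ is uniformly integrable}.\tag{18}$$

For uniformly bounded degenerate kernels, $E\kappa_i^4=O(n^{-2})$ and $EZ_n^4=O(1)$. Moreover
$$\sum\kappa_i^2=n^{-2}{\sum}^*\kappa_{ij}^2+n^{-2}{\sum}^*(\kappa_{ij}\kappa_{il}-\kappa^{(2)}_{jl})+Z_n .$$
The second sum is completely degenerate, and each of the first two terms has variance $O(1/n)$. This proves (18) for bounded kernels.

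In general, truncation and double centring place $\kappa$ within $L^2$ distance $\eta$ of a degenerate kernel bounded uniformly in $n$. This replacement changes $E\kappa_{12}^2$ by $O(\eta)$. It changes $Z_n$ and the Euclidean vector $(\kappa_i)$ by $O(\eta)$ in $L^2$. Letting $\eta\to0$ proves (18).

We deduce the following.

**(S)** *If $n\Lambda_n=o(B_n)$, $E\phi_1=0$, $nE\phi_1^2+s_n^2/B_n^2\to1$, and $nE(\phi_1^2\mathbf 1_{|\phi_1|>\varepsilon})\to0$ for all $\varepsilon>0$, then $L_n\Rightarrow N(0,1)$.*

After truncating and recentring, we may assume that $|\phi|\le2$ and $nE\phi_1^4\to0$. Then $\sum(\phi_i-\bar\phi)^2=nE\phi_1^2+o_P(1)$. Also $Z_n\to0$, because $\max|\lambda_j|\to0$ and $\sum\lambda_j^2$ is bounded.

The sum $\sum\phi_i\kappa_i$ has mean zero. Its Hoeffding decomposition bounds its variance by
$$C\{\max\lambda_j^2\cdot nE\phi_1^2+E(\phi_1^2\kappa_{12}^2)\}.$$
The second term tends to zero because $\phi_1$ is bounded, $\phi_1\to0$ in probability and $\kappa_{12}^2$ is uniformly integrable. By (17) and (18),
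$$J_{n+1}=nE\phi_1^2+4E\kappa_{12}^2+o_P(1)=EJ_{n+1}+o_P(1).$$
Since $2E\kappa_{12}^2=s_n^2/B_n^2$, we have $\operatorname{Var}L_n\to1$ and $\liminf EJ_{n+1}\ge1$. The last assertion of Lemma 2.1 gives (S).

**Step 4: sufficiency.** Let $\tilde w_i=w_i\mathbf 1_{|w_i|\le b_n}$. Zero is a median of $\tilde w_1$, so $E\tilde w_1^2\le2\operatorname{Var}\tilde w_1$. By (C2), $w_i=\tilde w_i$ for all $i$ with probability tending to one. Hence (C3) gives $M_n=O_P(b_n)$.

Conditions (C1)–(C3) give the hypotheses of (S) for $B_n=b_n$ and $\phi_i=(\tilde w_i-E\tilde w_i)/b_n$. With (16), this proves the normal limit with the stated $a_n$.

**Step 5: necessity.** Assume the normal limit, and put $B_n=b_n+s_n$. We first show that $M_n=O_P(B_n)$.

Let primes refer to an independent sample, and put $\Omega^2=\sum w_i^2$ and $\Theta^2=\sum(w_i-w_i')^2$. Given the first sample, each inequality $|w_i-w_i'|\ge|w_i|$ has probability at least $1/2$. So $\Theta\ge\Omega/2$ with conditional probability at least $1/3$, and in that case $\Omega'\le3\Theta$. The event
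$$\mathcal A=\{\Omega^2+\Omega'^2\le13\Theta^2,\ \Theta>x/2\}$$
therefore has probability at least $P(\Omega>x)/3$.

This event is invariant under exchanging $\xi_i$ and its copy for any $i$. Apply the Paley–Zygmund inequality to random exchanges. With probability at least $P(\Omega>x)/16$, both $\mathcal A$ and $|\sum(w_i-w_i')|\ge\Theta/2$ occur.

Let $x=x_n$ with $x_n/B_n\to\infty$. On this intersection, (16) gives $n^2|T_n-T_n'|\ge x_n/5$ outside an event of vanishing probability. But $n^2(T_n-T_n')=O_P(b_n)$. Thus $P(\Omega>x_n)\to0$ for every such $x_n$, which means that $M_n=O_P(B_n)$.

Now take $\phi_i=w_i/B_n$. By (16), the suitably centred $L_n$ satisfies $\mathcal N_\alpha\le\sqrt\alpha$. By (8) and (11), its jackknife is asymptotically bounded and $\max_i|\Delta_{n+1,i}|\to0$. Since $\sum\phi_i^2=O_P(1)$, we have $\bar\phi\to0$. So (17) and (18) give $\max|\phi_i|\to0$ in probability. This is (C2) for $B_n$.

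The sum $\sum(\phi_i^2\wedge1)$ is tight and its variance is at most its mean, so its mean is bounded. By (C2), its variance then tends to zero. Hence $\sum\phi_i^2$ is asymptotically bounded, and by (17) so is the U-statistic $\sum\kappa_i^2$.

By (10) and (18), $Z_n$ differs from a constant by $o_P(1)$. Uniform integrability gives $EZ_n^2\to0$, and hence $\max|\lambda_j|\to0$. This is (C1) for $B_n$.

Finally, let $\tilde b_n^2=s_n^2+n\operatorname{Var}(w_1\mathbf 1_{|w_1|\le B_n})$, which is $O(B_n^2)$. If $\tilde b_n=o(B_n)$ along a subsequence, then $B_n\sim b_n$ there. By (16), (C2) and Chebyshev's inequality, the limit would be degenerate. Therefore $\tilde b_n\asymp B_n$.

By (C2), replacing the truncation level by another of the same order changes $n\operatorname{Var}(\cdot)$ by $o(B_n^2)$. So (C1)–(C3) hold for $\tilde b_n$. Step 4 and the convergence of types theorem give $b_n\sim\tilde b_n$, and the conditions hold for $b_n$. ∎

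### A.3. Proof of Corollary 3.1

Put $b_n^2=s_n^2+4np^2\nu$. We have
$$w_i=2p\delta_i+\delta_i^2+(p^2-\rho^2),\qquad|p^2-\rho^2|\le3p\sqrt\nu=O(b_n/\sqrt n).$$

Under (i), $(\sum\delta_i^4)^{1/2}\le\sum\delta_i^2=O_P(np)$. The weak law for uniformly integrable arrays also gives $\sum(\delta_i^2-\nu)=o_P(np)$.

Under (ii), both $(\sum\delta_i^4)^{1/2}$ and $\sum(\delta_i^2-\nu)$ are $O_P(\sqrt n\,\nu)$. This is $o_P(b_n)$, because $\nu\le p\Lambda_n=o(p^2)$.

In either case $M_n=O_P(b_n)$, and (16) becomes
$$n^2\Big[T_n-\frac{p(p+1)}{n-1}-\frac{\nu-2p}n\Big]=2p\sum\delta_i+{\sum}^*H_{ij}+o_P(b_n).$$
Apply (S) with $B_n=b_n$ and $\phi_i=2p\delta_i/b_n$. The Lindeberg condition holds because $n\phi_1^2\le\delta_1^2/\nu$ is uniformly integrable, and $n\Lambda_n=o(b_n)$ by (15). ∎

## References

1. M. Birke, H. Dette, A note on testing the covariance matrix for large dimension, *Statist. Probab. Lett.* 74 (2005).
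2. M. Bloznelis, F. Götze, Orthogonal decomposition of finite population statistics and its applications to distributional asymptotics, *Ann. Statist.* 29 (2001).
3. A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, *Math. Res. Lett.* 8 (2001).
4. S. X. Chen, L.-X. Zhang, P.-S. Zhong, Tests for high-dimensional covariance matrices, *J. Amer. Statist. Assoc.* 105 (2010).
5. V. de la Peña, S. Montgomery-Smith, Decoupling inequalities for the tail probabilities of multivariate U-statistics, *Ann. Probab.* 23 (1995).
6. P. Diaconis, L. Saloff-Coste, Logarithmic Sobolev inequalities for finite Markov chains, *Ann. Appl. Probab.* 6 (1996).
7. B. Efron, C. Stein, The jackknife estimate of variance, *Ann. Statist.* 9 (1981).
8. E. Giné, J. Zinn, A remark on convergence in distribution of U-statistics, *Ann. Probab.* 22 (1994).
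9. B. V. Gnedenko, A. N. Kolmogorov, *Limit Distributions for Sums of Independent Random Variables*, Addison-Wesley, 1954.
10. P. Hall, C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.
11. Q. Han, T. Jiang, Y. Shen, Contiguity under high dimensional Gaussianity with applications to covariance testing, arXiv:2101.11086.
12. Y. Han, W. B. Wu, Test for high dimensional covariance matrices, *Ann. Statist.* 48 (2020).
13. J. Heiny, C. Kleemann, Asymptotic independence of point process and Frobenius norm of a large sample covariance matrix, arXiv:2302.13914.
14. J. Hu, W. Li, Z. Liu, W. Zhou, High-dimensional covariance matrices in elliptical distributions with application to spherical test, *Ann. Statist.* 47 (2019).
15. D. Jiang, Tests for large dimensional covariance structure based on Rao's score test, arXiv:1510.03098.
16. P. de Jong, A central limit theorem for generalized multilinear forms, *J. Multivariate Anal.* 34 (1990).
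17. B. Klartag, Logarithmic bounds for isoperimetry and slices of convex sets, *Ars Inveniendi Analytica* (2023).
18. O. Ledoit, M. Wolf, Some hypothesis tests for the covariance matrix when the dimension is large compared to the sample size, *Ann. Statist.* 30 (2002).
19. T.-Y. Lee, H.-T. Yau, Logarithmic Sobolev inequality for some models of random walks, *Ann. Probab.* 26 (1998).
20. D. Nualart, S. Ortiz-Latorre, Central limit theorems for multiple stochastic integrals and Malliavin calculus, *Stochastic Process. Appl.* 118 (2008).
21. J. Qiu, Z. Li, J. Yao, Asymptotic normality for eigenvalue statistics of a general sample covariance matrix when $p/n\to\infty$ and applications, arXiv:2109.06701.
22. K. Sato, *Lévy Processes and Infinitely Divisible Distributions*, Cambridge University Press, 1999.
23. Q. Wang, B. Lindsay, Variance estimation of a general U-statistic with application to cross-validation, *Statist. Sinica* 24 (2014).
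24. N. C. Weber, Central limit theorems for a class of symmetric statistics, *Math. Proc. Cambridge Philos. Soc.* 94 (1983).
25. M. Xu, D. Zhang, W. B. Wu, $L^2$ asymptotics for high-dimensional data, arXiv:1405.7244.
26. Y. Yin, W. Zhou, The geometry of spectral fluctuations: on near-optimal conditions for universal Gaussian CLTs, with statistical applications, arXiv:2605.11372.
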